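\documentclass[onecolumn,notitlepage,11pt,tightenlines,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\DQ}{D_{\mathrm{Q}}}
\newcommand{\EQ}{E_{\mathrm{Q}}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{\Large A Single-Letter Formula for the Variable-Length Reliability Function\\ of Classical Channels with Entanglement and Feedback}
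\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal error exponent of variable-length codes over every finite discrete memoryless channel $W$ of capacity $C>0$ when the parties share unlimited entanglement and the receiver may feed back arbitrary messages without noise. Under a constraint on the expected length, the exponent at a rate $R<C$ is $\DQ(W)(1-R/C)$, where
\[
\DQ(W)=\max\Big\{\E\log\frac{W(Y|X)}{W(Y|Z)}-I(Z;Y|X)\;:\;P_{Y|X}=W,\ \ 2I(Z;Y|X)\le I(X;Y|Z)\Big\}
\]
and $X$ and $Z$ take values in the input alphabet. This finite convex program replaces the largest relative entropy between two rows of $W$, which is the coefficient in Burnashev's theorem. The two coefficients agree for binary inputs or binary outputs, but their ratio is unbounded in general. Entanglement strictly improves the exponent, at all rates below capacity, of every $q$-ary symmetric channel with $q\ge3$, positive entries and positive capacity. The formula also determines the reliability function of Pauli channels with quantum feedback. The optimal test regenerates one weakly entangled pair of qubits from block to block. The converse rests on a dimension-free chain rule for the quantum relative entropy that involves harmonic means.
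\end{abstract}
\maketitle

\section{Introduction}

A test that may choose when to stop can make both of its error probabilities decay at the Stein rates. For probability distributions this goes back to Wald and Wolfowitz~\cite{WW}. For quantum states, converse bounds were given in~\cite{MV}. Li, Tan and Tomamichel~\cite{LTT} then found optimal adaptive strategies, whose exponents are the measured relative entropies when samples are measured one at a time and the quantum relative entropies when blocks are measured jointly. Related results for channels appear in~\cite{PV,LHT}. In all of these problems, the party who steers the experiment does not know which hypothesis is true.

In communication the experiment is steered by a sender, who does know the hypothesis. This kind of sequential test governs coding with feedback. Burnashev~\cite{Bur} proved that the best error exponent of variable-length feedback codes over a discrete memoryless channel $W$ of capacity $C$ is
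\begin{equation}\label{eq:burnashev}
C_1(W)\Big(1-\frac RC\Big),\qquad C_1(W):=\max_{x,z}D\big(W(\cdot|x)\,\|\,W(\cdot|z)\big),
\end{equation}
at every rate $R<C$. In the scheme of Yamamoto and Itoh~\cite{YI}, the receiver forms a tentative decision and the sender confirms or denies it by repeating the letter $x$ or the letter $z$. The coefficient $C_1$ is the Stein exponent of this confirmation test.

We ask what replaces~\eqref{eq:burnashev} when the channel remains classical but the adaptive strategies of both parties are quantum. Entanglement and quantum feedback do not increase the capacity of a classical channel~\cite{BSST,Bowen}. Fixed-length codes without feedback obey the sphere-packing bound even with non-signalling assistance~\cite{Mat,Pol,OTB}, so entanglement does not improve their exponent above the critical rate. Gains are known for zero-error communication~\cite{CLMW,LMMOR}, for a single channel use~\cite{Prev}, and for channels with state information~\cite{YJ}. Exact answers are hard to obtain where entanglement does help, because one must optimize over quantum systems of unbounded dimension. With feedback, the number of rounds of interaction is unbounded as well.

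This paper solves that optimization for the variable-length exponent. We allow noiseless quantum feedback or, equivalently, unlimited entanglement together with noiseless classical messages from the receiver. The results are the following.

\begin{enumerate}
\item For every finite discrete memoryless channel of positive capacity, the reliability function below capacity is $\DQ(W)(1-R/C)$. The coefficient $\DQ(W)$ is the value of a convex program over the joint law of two input letters and one output letter. It involves no regularization and no quantum system. This is Theorem~\ref{thm:main}, and Theorem~\ref{thm:dual} gives a dual formula. We know of no earlier single-letter characterization of this reliability function.

\item For sequential binary hypothesis testing with an informed sender in the same model, the region of error exponents under the expectation constraint is the square of side $\DQ(W)$. This is Theorem~\ref{thm:binary}, the counterpart of the rectangles in~\cite{LTT}.

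\item Burnashev's exponent remains optimal for binary inputs or binary outputs. It is exceeded at all rates below capacity on every $q$-ary symmetric channel with $q\ge3$, positive entries and positive capacity, and by an arbitrarily large factor on other channels. We also obtain the reliability function of Pauli channels with quantum feedback. These are Corollaries~\ref{cor:examples} and~\ref{cor:pauli}.
\end{enumerate}

Section~\ref{sec:model} defines the codes and the information quantities, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:prelim} contains the tools, which are combined in Section~\ref{sec:proofs} to prove the theorems.

\section{Problem Setting}\label{sec:model}

\subsection{Notation}

Logarithms are natural, $[M]=\{1,\dots,M\}$, and Hilbert spaces are finite-dimensional. For positive semidefinite operators $\rho$ and $\sigma$, not necessarily normalized, we put $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$ if $\supp\rho\subseteq\supp\sigma$, and $D(\rho\|\sigma)=\infty$ otherwise. This quantity is additive over direct sums and does not increase under quantum channels.

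A discrete memoryless channel is a stochastic matrix $W(y|x)$ on finite alphabets $\cX$ and $\cY$. Its rows are denoted by $W_x$, and we assume throughout that its capacity $C$ is positive. A matrix is called \emph{positive} if all its entries are positive. If $C_1(W)<\infty$, all rows have the same support, so $W$ becomes positive once unused outputs are deleted. Bold letters denote sequences, and $W^k$ and $P^k$ denote product channels and product distributions.

\subsection{Variable-Length Codes with Quantum Feedback}

The sender holds a message $J$, uniform on $[M]$ with $M\ge2$. The sender and the receiver start with registers $A_0$ and $B_0$ in a joint state that does not depend on $J$. Round $t\ge1$ has four steps.
\begin{enumerate}[(a)]
\item The receiver applies a quantum channel $B_{t-1}\to B_t'F_t$ and passes $F_t$ to the sender.
\item The sender applies to $A_{t-1}F_t$ an instrument that depends on $J$. She obtains an outcome $X_t\in\cX$ and keeps a register $A_t$.
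\item The receiver obtains $Y_t$, drawn from $W(\cdot|X_t)$.
\item The receiver applies an instrument to $B_t'Y_t$. He obtains an outcome $d_t\in[M]\cup\{*\}$ and keeps a register $B_t$.
\end{enumerate}
The code stops at the first time $T$ with $d_T\ne*$, and its decision is $\hat J=d_T$. No bound is imposed on the dimensions of the registers. We write $\P_j$ and $\E_j$ for probability and expectation given $J=j$, and we set
\[
\eps_j=\P_j(\hat J\ne j),\qquad \eps=\frac1M\sum_{j=1}^M\eps_j .
\]

Quantum feedback can distribute entanglement and carry classical messages. Conversely, these two resources implement quantum feedback by teleportation. If all registers are classical, we recover Burnashev's problem.

\subsection{Achievable Exponents}

\begin{definition}[Reliability Function]
An exponent $E$ is \emph{achievable at rate $R\ge0$} if there are codes with $M^{(n)}\ge2$ messages, error probabilities $\eps^{(n)}$ and expected lengths at most $n$ such that
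\[
\liminf_{n\to\infty}\frac1n\log M^{(n)}\ge R\qquad\text{and}\qquad\liminf_{n\to\infty}\frac1n\log\frac1{\eps^{(n)}}\ge E .
\]
The supremum of such $E$ is denoted by $\EQ(R)$.
\end{definition}

A code with two messages is a sequential hypothesis test whose inputs are chosen by an informed party. For these tests we use an expectation constraint, as in~\cite{LTT}.

\begin{definition}[Error Exponent Region]
Let $\mathcal A(W)$ be the closure of the set of pairs $(R_1,R_2)\in\mathbb R_+^2$ for which there are two-message codes satisfying, for $j=1,2$,
\[
\E_j[T^{(n)}]\le n,\qquad \eps_j^{(n)}\to0,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\eps_j^{(n)}}\ge R_j .
\]
\end{definition}

\subsection{Information Quantities}

Let $\cP$ be the polytope of laws $P$ of a triple $(X,Z,Y)\in\cX\times\cX\times\cY$ with $P(x,y)=P(x)W(y|x)$. No Markov condition is imposed on $Z$. Define
\begin{align*}
f(P)&:=\E\log\frac{W(Y|X)}{W(Y|Z)}-I(Z;Y|X),\\
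g(P)&:=I(X;Y|Z)-2I(Z;Y|X),
\end{align*}
and
\begin{equation}\label{eq:DQ}
\DQ(W):=\max\{f(P):P\in\cP,\ g(P)\ge0\}.
\end{equation}
Taking $X$ and $Z$ constant shows that $\DQ(W)\ge C_1(W)$. In particular, $\DQ(W)=\infty$ if $C_1(W)=\infty$.

For positive $W$ we have
\begin{align}
f(P)&=\E[-\log W(Y|Z)]+H(Y|XZ)-2H(Y|X),\label{eq:f}\\
g(P)&=H(Y|Z)+H(Y|XZ)-2H(Y|X).\label{eq:g}
\end{align}
Conditional entropy is concave in the joint law, and $H(Y|X)$ is linear on $\cP$. Hence $f$ and $g$ are continuous and concave, and~\eqref{eq:DQ} is a convex program. It is strictly feasible: the law $P^\circ$ with $X$ capacity-achieving and $Z$ constant has
\begin{equation}\label{eq:slater}
g(P^\circ)=C>0 .
\end{equation}

Finally, for positive $W$ and any positive matrix $G(y|z)$, not necessarily stochastic, let
\begin{equation}\label{eq:h}
h(G):=\max_{x\in\cX}\ \max_{p}\ \sum_yW(y|x)\log\sum_zp(z)\frac{W(y|x)}{G(y|z)},
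\end{equation}
where $p$ ranges over the distributions on $\cX$. This is the largest relative entropy between a row of $W$ and a weighted harmonic mean of the rows of $G$.

\section{Main Results}\label{sec:main}

\subsection{The Reliability Function and the Error Exponent Region}

\begin{thm}\label{thm:main}
Let $W$ be a finite discrete memoryless channel with capacity $C>0$. Then, for $0\le R<C$,
\[
\EQ(R)=\DQ(W)\Big(1-\frac RC\Big).
\]
\end{thm}

If $C_1(W)=\infty$, both sides are infinite, since classical feedback codes then achieve zero error at every rate below capacity~\cite{Bur}. It therefore suffices to prove the theorem for positive $W$.

\begin{thm}\label{thm:binary}
Let $W$ be positive with $C>0$. Then $\mathcal A(W)=[0,\DQ(W)]^2$.
\end{thm}

The achievability proof produces the maximum in~\eqref{eq:DQ}, whereas the converse produces an infimum. The next theorem says that they coincide.

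\begin{thm}\label{thm:dual}
Let $W$ be positive with $C>0$. Then
\[
\DQ(W)=\min_{0<s\le1}\ \inf_V\ \frac1s\,h\big(W^sV^{1-s}\big),
\]
where $V$ ranges over the positive channels from $\cX$ to $\cY$, and powers and products are taken entrywise. In particular, $\DQ(W)\le h(W)$.
\end{thm}

\subsection{Examples}

The $q$-ary symmetric channel with error probability $\eta$ has diagonal entries $1-\eta$ and off-diagonal entries $\eta/(q-1)$.

\begin{corollary}\label{cor:examples}
Let $W$ be positive with $C>0$.
\begin{enumerate}[(i)]
\item If $|\cX|=2$ or $|\cY|=2$, then $\DQ(W)=C_1(W)$.
\item If $D(W_x\|W_{z_1})=D(W_x\|W_{z_2})=C_1(W)$ for some inputs with $W_{z_1}\ne W_{z_2}$, then $\DQ(W)>C_1(W)$. This includes the $q$-ary symmetric channels with $q\ge3$.
\item For the $q$-ary symmetric channel with $q\ge3$ and $0<\eta\le1/6$,
\begin{equation}\label{eq:closed}
\DQ(W)=(1-\eta)\log r+\eta\log\frac{q-2+1/r}{q-1},\qquad r:=\frac{(q-1)(1-\eta)}{\eta}.
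\end{equation}
\item The ratio $\DQ(W)/C_1(W)$ is unbounded as $W$ and its alphabets vary.
\end{enumerate}
\end{corollary}

For instance, the ternary symmetric channel with $\eta=1/6$ has
\[
C_1=\tfrac34\log10\approx1.727\qquad\text{and}\qquad \DQ=\tfrac56\log10+\tfrac16\log\tfrac{11}{20}\approx1.819 .
\]

Codes for a quantum channel are defined as in Section~\ref{sec:model}, except that $X_t$ and $Y_t$ are quantum registers. Let $U_a$, $a\in\mathbb Z_d^2$, be the generalized Pauli operators on $\mathbb C^d$.

\begin{corollary}\label{cor:pauli}
Let $p$ be a non-uniform distribution on $\mathbb Z_d^2$, and put $W_p(y|x)=p(y-x)$. With quantum feedback, the Pauli channel $\rho\mapsto\sum_ap(a)U_a\rho U_a^\dagger$ has the reliability function
\[
\DQ(W_p)\Big(1-\frac{R}{2\log d-H(p)}\Big),\qquad 0\le R<2\log d-H(p).
\]
\end{corollary}

For the qubit depolarizing channel with total Pauli error probability $0<\eta\le1/6$, the coefficient is given by~\eqref{eq:closed} with $q=4$.

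\subsection{Discussion of the Results}

In~\eqref{eq:DQ}, $X$ is the input used to confirm a tentative decision, $Y$ is the resulting output, and $Z$ is the input that would have been used to deny the decision. A classical sender fixes $Z$ before the noise acts, so that $I(Z;Y|X)=0$. With this additional constraint the maximum is $C_1(W)$.

Entanglement allows the denying input to depend, in effect, on the noise. A denying sender selects one of $m$ words by a measurement. After seeing the output, the receiver picks one of these words and applies a test that can pass only if she selected that word, or if she confirmed. The exact zeros behind this test are of the kind found in Hardy's paradox~\cite{Hardy}. For blocks of length $k$, producing the joint law $P$ takes $m\approx e^{kI(Z;Y|X)}$ words.

The test needs an entangled state with a component of weight well below $m^{-2}$, and a confirming sender must already have steered the receiver into that component. This resource can be regenerated. When the sender denies, the channel measures $Z$ but leaves $X$ in superposition, and checking $X$ against the output reduces the weight of the component by a factor of about $e^{-kI(X;Y|Z)}$. The process sustains itself if $2I(Z;Y|X)<I(X;Y|Z)$. The converse shows that no strategy has a better exponent.

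Several ingredients come from earlier work. The outer retransmission scheme is that of~\cite{YI}, and the first entangled pair is set up by index selection as in remote state preparation~\cite{RSP}. The converse has the two-phase structure of~\cite{Bur,BNRT}. It compares each message with all the others, as the extrinsic Jensen--Shannon divergence does~\cite{NJW}, and bounds the gain per round, as is done with amortized divergences~\cite{WBHK}. Its first phase uses the strong converse with quantum feedback, which is known~\cite{CMW}; we include the short argument for classical channels. The main new ingredients are the regenerating test of Lemma~\ref{lem:confirm} and the combination of Lemma~\ref{lem:harmonic} with H\"older's inequality, which matches it.

Our codes feed back messages that depend on the receiver's measurements. We do not determine the exponent when only the channel outputs are fed back or when entanglement is limited. Channels with quantum outputs are treated only in Corollary~\ref{cor:pauli}.

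\section{Preliminaries}\label{sec:prelim}

The first three lemmas are used for achievability. We begin with the standard steering lemma~\cite{HJW}.

\begin{lemma}\label{lem:steer}
Let $\ket\Psi_{AB}$ be a pure state whose marginal on $B$ is $\sum_z\sigma_z$ with $\sigma_z\ge0$. There is a POVM $\{E_z\}$ on $A$ such that the vector $(E_z^{1/2}\otimes\id)\ket\Psi$ has marginal $\sigma_z$ on $B$.
\end{lemma}

When we say that the sender \emph{steers} to $\{\sigma_z\}$, we mean that she applies the Kraus operators $E_z^{1/2}$. The joint state given her outcome is then still pure.

\begin{lemma}\label{lem:vectors}
Let $m\ge2$ and $\theta>0$. There are unit vectors $v_0,\psi_1,\dots,\psi_m$ and vectors $\phi_1,\dots,\phi_m$ in $\mathbb C^m$, and a state $\nu$ on $\mathbb C^m$, such that
\begin{equation}\label{eq:average}
\frac1m\sum_{i=1}^m\proj{\phi_i}=\theta\proj{v_0}+\nu
\end{equation}
and
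\begin{equation}\label{eq:overlaps}
\braket{\psi_i|\phi_j}=0\quad(i\ne j),\qquad|\braket{\psi_i|\phi_i}|^2\le m^2\theta,\qquad|\braket{\psi_i|v_0}|^2\ge1-m^2\theta .
\end{equation}
\end{lemma}

\begin{proof}
Fix a unit vector $v_0$, and let $v_1,\dots,v_m$ be unit vectors forming a regular simplex in its orthogonal complement. Thus $\sum_{i=1}^mv_i=0$, and $\braket{v_i|v_j}=-1/(m-1)$ for distinct $i,j\in[m]$. Put
\[
\phi_i=\sqrt\theta\,v_0+v_i,\qquad\psi_i=\frac{v_0+(m-1)\sqrt\theta\,v_i}{\sqrt{1+(m-1)^2\theta}},\qquad\nu=\frac1m\sum_{i=1}^m\proj{v_i}.
\]
The cross terms in~\eqref{eq:average} cancel. The inner product of the numerator of $\psi_i$ with $\phi_j$ is $0$ for $j\ne i$ and $m\sqrt\theta$ for $j=i$, and its inner product with $v_0$ is $1$. This gives~\eqref{eq:overlaps}.
\end{proof}

The next lemma is a covering argument of the usual kind.

\begin{lemma}\label{lem:cover}
Let $W$ be positive, $P\in\cP$ and $\delta>0$. For each $k$, put $m=\lceil e^{k(I(Z;Y|X)+2\delta)}\rceil$. There are sets $\cT\subseteq\cX^k\times\cX^k\times\cY^k$ with the following properties.
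\begin{enumerate}[(i)]
\item Draw $u=(\bx,\bz_1,\dots,\bz_m)$ from the law $\pi(u)=P^k(\bx)\prod_iP^k(\bz_i|\bx)$, and then draw $\by$ from $W^k(\cdot|\bx)$. With probability tending to one as $k\to\infty$, some $i$ satisfies $(\bx,\bz_i,\by)\in\cT$.
\item The function $\mu(\bz,\by)=\sum_{\bx:(\bx,\bz,\by)\in\cT}P^k(\bx,\bz)$ satisfies
\begin{align}
m^2\mu(\bz,\by)&\le4e^{-k(g(P)-5\delta)}P^k(\bz)\quad\text{for all }\bz,\by,\label{eq:pointwise}\\
m^2\sum_{\bz,\by}W^k(\by|\bz)\mu(\bz,\by)&\le4e^{-k(f(P)-5\delta)}.\label{eq:total}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=I(Z;Y|X)$, $b=I(X;Y|Z)$ and $c=\E\log[P(Y|X,Z)/W(Y|Z)]$. Then $g(P)=b-2a$ and $f(P)=c-2a$. Let $\cT$ consist of the triples in the support of $P^k$ with
\[
\frac{P^k(\by|\bx,\bz)}{W^k(\by|\bx)}\le e^{k(a+\delta)},\qquad
\frac{P^k(\by|\bx,\bz)}{P^k(\by|\bz)}\ge e^{k(b-\delta)},\qquad
\frac{P^k(\by|\bx,\bz)}{W^k(\by|\bz)}\ge e^{k(c-\delta)} .
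\]
The weak law of large numbers gives $P^k(\cT)\to1$.

By Bayes' rule, the first condition reads $P^k(\bz|\bx)\ge e^{-k(a+\delta)}P^k(\bz|\bx,\by)$. Given $(\bx,\by)$, the indices $i$ in (i) therefore succeed independently, each with probability at least $e^{-k(a+\delta)}P^k(\cT|\bx,\by)$. They all fail with probability at most $\exp(-e^{k\delta}P^k(\cT|\bx,\by))$. Since $P\in\cP$, the pair $(\bx,\by)$ has the same law as under $P^k$, so $P^k(\cT|\bx,\by)\to1$ in probability. This proves (i).

The second condition reads $P^k(\bx|\bz)\le e^{-k(b-\delta)}P^k(\bx|\bz,\by)$. Summing over $\bx$ gives $\mu(\bz,\by)\le e^{-k(b-\delta)}P^k(\bz)$. The third condition gives $\sum_{\bz,\by}W^k(\by|\bz)\mu(\bz,\by)\le e^{-k(c-\delta)}$. Part (ii) follows because $m^2\le4e^{k(2a+4\delta)}$.
\end{proof}

The remaining two lemmas are used for the converse. The first bounds the growth of the relative entropy in one channel use. It allows arbitrary quantum side information about the input under each hypothesis.

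\begin{lemma}\label{lem:harmonic}
Let $W$ be a positive channel and $G$ a positive matrix. Let $\rho=\sum_{x\in\cX}\rho_x$ and $\sigma=\sum_{z\in\cX}\sigma_z$ be sums of positive semidefinite operators. Then
\begin{equation}\label{eq:chain}
\sum_yD\Big(\sum_xW(y|x)\rho_x\,\Big\|\,\sum_zG(y|z)\sigma_z\Big)\le D(\rho\|\sigma)+h(G)\Tr\rho .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\rho\neq0$ and $\supp\rho\subseteq\supp\sigma$, and we restrict all operators to $\supp\sigma$. The operators
\[
\Gamma_z=\int_0^\infty(\sigma+t)^{-1}\sigma_z(\sigma+t)^{-1}\,\mathrm dt
\]
are positive semidefinite and sum to $\id$. For positive numbers $a_z$, put $S=\sum_za_z\sigma_z$ and $S'=\sum_za_z^{-1}\sigma_z$. For $t\ge0$,
\[
\begin{pmatrix}S+t&\sigma+t\\ \sigma+t&S'+t\end{pmatrix}
=\sum_z\begin{pmatrix}a_z&1\\1&a_z^{-1}\end{pmatrix}\otimes\sigma_z+t\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\id\ \ge\ 0 .
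\]
The Schur complement gives $(\sigma+t)(S+t)^{-1}(\sigma+t)\le S'+t$, and hence
\[
(S+t)^{-1}-(\sigma+t)^{-1}\le(\sigma+t)^{-1}(S'-\sigma)(\sigma+t)^{-1}.
\]
Integration over $t$ yields
\begin{equation}\label{eq:oplog}
\log\sigma-\log\sum_za_z\sigma_z\le\sum_za_z^{-1}\Gamma_z-\id .
\end{equation}

Fix $y$, and fix $x$ with $\rho_x\ne0$. Define the distribution $p_x(z)=\Tr[\rho_x\Gamma_z]/\Tr\rho_x$, which does not depend on $y$, and put $c_{xy}=\sum_zp_x(z)/G(y|z)$. Apply~\eqref{eq:oplog} with $a_z=c_{xy}G(y|z)$ and take the trace against $\rho_x$. The right-hand side vanishes, so
\begin{equation}\label{eq:cross}
-\Tr\Big[\rho_x\log\sum_zG(y|z)\sigma_z\Big]\le-\Tr[\rho_x\log\sigma]+\Tr[\rho_x]\log c_{xy}.
\end{equation}

Next write $\rho^y=\sum_xW(y|x)\rho_x$. The operator $\sum_y\rho^y\otimes\proj y$ is the sum over $x$ of the products $\rho_x\otimes W_x$. Concavity of the quantum conditional entropy therefore gives
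\begin{equation}\label{eq:ent}
\sum_y\Tr[\rho^y\log\rho^y]\le\Tr[\rho\log\rho]+\sum_x\Tr[\rho_x]\sum_yW(y|x)\log W(y|x).
\end{equation}
Multiply~\eqref{eq:cross} by $W(y|x)$, sum over $x$ and $y$, and add~\eqref{eq:ent}. This bounds the left-hand side of~\eqref{eq:chain} by
\[
D(\rho\|\sigma)+\sum_{x:\rho_x\ne0}\Tr[\rho_x]\sum_yW(y|x)\log\big(W(y|x)c_{xy}\big).
\]
Each inner sum is at most $h(G)$ by~\eqref{eq:h}.
\end{proof}

For the last lemma we use Frenkel's integral formula~\cite{Fre}, in the form given in~\cite[Corollary~2.3]{HT}. For states $\rho$ and $\sigma$,
\begin{equation}\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\Big(\frac1u\Tr(\rho-u\sigma)_++\frac1{u^2}\Tr(\sigma-u\rho)_+\Big)\mathrm du .
\end{equation}

\begin{lemma}\label{lem:guess}
Let $\rho^1,\dots,\rho^M$ be states and put $\sigma^j=\sum_{i\ne j}\rho^i$. Suppose that $\rho^j\le\Lambda\sigma^j$ for all $j$, where $\Lambda\ge1$. Let $\gamma$ be the largest probability of guessing a uniform index $j$ from $\rho^j$. Then
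\[
\frac1M\sum_jD(\rho^j\|\sigma^j)\le1+2\gamma\log\Lambda .
\]
\end{lemma}

\begin{proof}
Put $\Delta_j=\Tr(\rho^j-\sigma^j)_+$, and apply~\eqref{eq:frenkel} to $\rho^j$ and $\sigma^j/(M-1)$. The second term integrates to at most $1$. The trace in the first term is always at most $1$, is at most $\Delta_j$ for $u\ge M-1$, and vanishes for $u\ge\Lambda(M-1)$. Subtracting $\log(M-1)$, we obtain
\[
D(\rho^j\|\sigma^j)\le1+\Delta_j\log\Lambda .
\]

Let $S=\sum_i\rho^i$, let $\Pi$ be the projector onto the positive part of $\rho^j-\sigma^j$, and put $a=\Tr[\Pi\rho^j]$. Then $\Delta_j\le a$ and $\Tr[\Pi S]\le2a$. With inverses taken on $\supp S$, the Cauchy--Schwarz inequality for $S^{1/4}\Pi S^{1/4}$ and $S^{-1/4}\rho^jS^{-1/4}$ gives
\[
a^2\le\Tr[\Pi S^{1/2}\Pi S^{1/2}]\,\Tr[\rho^jS^{-1/2}\rho^jS^{-1/2}]\le2a\Tr[\rho^jS^{-1/2}\rho^jS^{-1/2}].
\]
The operators $S^{-1/2}\rho^jS^{-1/2}$ form a POVM on $\supp S$. Hence $\frac1M\sum_j\Delta_j\le2\gamma$.
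\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

In the proofs of the three theorems, $W$ is positive.

\subsection{Achievability in Theorems~\ref{thm:main} and~\ref{thm:binary}}

A \emph{confirmation test of length $\ell$} is a protocol with quantum feedback that uses the channel $\ell$ times. The sender follows one of two strategies, ACK or NACK, and at the end the receiver accepts or rejects.

\begin{lemma}\label{lem:confirm}
Let $0<E<\DQ(W)$. For all large $\ell$ there is a confirmation test of length $\ell$ that accepts with probability $1-o(1)$ under ACK and with probability at most $e^{-\ell E}$ under NACK.
\end{lemma}

\begin{proof}
By mixing an optimizer of~\eqref{eq:DQ} with $P^\circ$, we find $P\in\cP$ with $f(P)>E$ and $g(P)>0$. Fix $\delta>0$ with
\[
5\delta<\min\{g(P),\,f(P)-E\}.
\]
For a large block length $k$, take $m$, $\pi$, $\cT$ and $\mu$ from Lemma~\ref{lem:cover}. Take the vectors of Lemma~\ref{lem:vectors} with $\theta=1/(km^2)$, and define the qubit state
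\[
\kappa=\frac{2\proj0+\theta\proj1}{2+\theta}.
\]

Between blocks, the only quantum system that the receiver keeps is one qubit. We call the parties \emph{ready} if, conditioned on the classical data known to the sender, their joint state is pure and the receiver's qubit has marginal $\proj1$ under ACK or marginal $\kappa$ under NACK. The test consists of an initialization, which makes the parties ready, followed by $L$ blocks. Each block either ends in rejection or leaves the parties ready again.

\smallskip\noindent\emph{Step 1: Initialization.}
The receiver prepares $N=\lceil k(2+\theta)/\theta\rceil$ copies of the state $(\sqrt2\ket{00}+\sqrt\theta\ket{11})/\sqrt{2+\theta}$ and passes one half of each to the sender. Since $\log N=O(k)$, there is an integer $c_0$, independent of $k$, with $\log N\le c_0kC/2$ for all large $k$. Fix an ordinary block code for $W$ with $N$ messages, length $c_0k$ and vanishing maximal error probability.

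Under ACK the sender measures her halves in the computational basis. Except with probability at most $e^{-k}$, some copy gives the outcome $1$, and she transmits its index. Under NACK she measures nothing and transmits a fixed codeword. The receiver decodes an index, announces it, keeps that qubit and returns the others.

Under ACK the parties are now ready with probability $1-o(1)$; if they are not, the sender transmits arbitrary letters from then on. Under NACK they are ready with certainty, because the decoded index is independent of the entangled pairs.

\smallskip\noindent\emph{Step 2: The inputs of a block.}
Let $\mathcal U$ be the support of $\pi$, and let $\mathcal Z$ be the set of words $\bz$ with $P^k(\bz)>0$. On the space
\[
\cH=\big(\mathbb C^{\mathcal U}\otimes\mathbb C^m\big)\oplus\mathbb C^{\mathcal Z}
\]
define the states
\[
\omega_1=\big(\hat\pi\otimes\proj{v_0}\big)\oplus0,\qquad
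\omega_0=\frac12\Big[(\hat\pi\otimes\nu)\oplus\sum_{\bz\in\mathcal Z}P^k(\bz)\proj\bz\Big],
\]
where $\hat\pi=\sum_u\pi(u)\proj u$. The receiver applies to his qubit the isometry $\ket b\mapsto\ket{\Omega_b}\ket b$, where $\ket{\Omega_b}$ purifies $\omega_b$. He keeps $\cH$ and passes everything else to the sender. If the parties were ready, the joint state remains pure.

Under ACK the marginal on $\cH$ is $\omega_1$. The sender steers to the operators $\pi(u)\proj u\otimes\proj{v_0}$. On obtaining $u=(\bx,\bz_1,\dots,\bz_m)$, she transmits $\bx$.

Under NACK the marginal is $(2\omega_0+\theta\omega_1)/(2+\theta)$. By~\eqref{eq:average}, we have $2\omega_0+\theta\omega_1=\sum_{\bz\in\mathcal Z}\sigma_\bz$ with
\begin{equation}\label{eq:sigmaz}
\sigma_\bz=\Big(\sum_u\pi(u)\proj u\otimes\frac1m\sum_{i:\,\bz_i=\bz}\proj{\phi_i}\Big)\oplus P^k(\bz)\proj\bz .
\end{equation}
The sender steers to $\{\sigma_\bz/(2+\theta)\}$ and transmits her outcome $\bz$. She does not measure $u$, the index $i$, or the summand of $\cH$.

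\smallskip\noindent\emph{Step 3: The receiver's measurement.}
Let $\by$ be the output of the block. Call $u$ \emph{covered} if $(\bx,\bz_i,\by)\in\cT$ for some $i$, and let $i(u,\by)$ be the least such index. Define
\[
\Pi_\by=\Big(\sum_{u\text{ covered}}\proj u\otimes\proj{\psi_{i(u,\by)}}\Big)\oplus0,\qquad
\alpha(\bz,\by)=\frac1\theta\Tr[\Pi_\by\sigma_\bz].
\]
By~\eqref{eq:overlaps}, a term $(u,i)$ of~\eqref{eq:sigmaz} contributes to this trace only if $u$ is covered and $i=i(u,\by)$. In that case $(\bx,\bz,\by)\in\cT$. Consequently,
\begin{equation}\label{eq:alpha}
\alpha(\bz,\by)\le m^2\cdot\frac1m\sum_{i=1}^m\pi\big\{u:\bz_i=\bz,\ (\bx,\bz,\by)\in\cT\big\}=m^2\mu(\bz,\by).
\end{equation}
On the second summand of $\cH$, define
\[
\Theta_\by=0\oplus\sum_{\bz\in\mathcal Z}\frac{2\alpha(\bz,\by)}{P^k(\bz)}\proj\bz .
\]
By~\eqref{eq:alpha} and~\eqref{eq:pointwise}, its eigenvalues are at most $8e^{-k(g(P)-5\delta)}$, which is less than $1$ for large $k$. This is where the constraint in~\eqref{eq:DQ} is used. The projector $\Pi_\by$ and the operator $\Theta_\by$ have orthogonal supports, so
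\[
K_\by=\ket1\otimes\Pi_\by+\ket0\otimes\Theta_\by^{1/2}\ :\ \cH\to\mathbb C^2\otimes\cH
\]
satisfies $K_\by^\dagger K_\by\le\id$.

The receiver applies a two-outcome instrument in which the outcome ``pass'' has the single Kraus operator $K_\by$. On a pass he keeps the new qubit, returns $\cH$ to the sender, and announces the pass and $\by$. On the other outcome he waits until the end of the test and rejects.

\smallskip\noindent\emph{Step 4: Analysis of a block.}
Suppose that the parties are ready at the start of the block. Given the sender's outcome, the output $\by$ and a pass, every operation has had a single Kraus operator. The joint state is therefore pure, and the sender holds all of it except the new qubit. Orthogonality of the supports also gives, for every operator $\sigma$ on $\cH$,
\begin{equation}\label{eq:marginal}
\Tr_\cH[K_\by\sigma K_\by^\dagger]=\Tr[\Theta_\by\sigma]\proj0+\Tr[\Pi_\by\sigma]\proj1 .
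\end{equation}

Under ACK the receiver's state lies in the first summand of $\cH$. After a pass the new qubit is thus $\ket1$, and the parties are ready. The probability of a pass is at least $1-1/k$ times the probability that $u$ is covered, and it tends to one by Lemma~\ref{lem:cover}(i).

Under NACK,~\eqref{eq:marginal} gives
\[
\Tr_\cH\Big[K_\by\frac{\sigma_\bz}{2+\theta}K_\by^\dagger\Big]=\frac{2\alpha(\bz,\by)\proj0+\theta\alpha(\bz,\by)\proj1}{2+\theta}=\alpha(\bz,\by)\,\kappa .
\]
Hence the parties are again ready after a pass, whatever $\bz$ and $\by$ were. By~\eqref{eq:alpha} and~\eqref{eq:total}, the probability of a pass is
\[
\sum_{\bz,\by}W^k(\by|\bz)\,\alpha(\bz,\by)\le4e^{-k(f(P)-5\delta)}.
\]

\smallskip\noindent\emph{Step 5: The whole test.}
Fix $L$ with $L(f(P)-5\delta)>(L+c_0)E$. Take $k=\lfloor\ell/(L+c_0)\rfloor$ and ignore the leftover channel uses. The receiver accepts if all $L$ blocks pass. Since $L$ is fixed, this has probability $1-o(1)$ under ACK. Under NACK it has probability at most $4^Le^{-kL(f(P)-5\delta)}$, which is at most $e^{-\ell E}$ for large $\ell$.
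\end{proof}

We now insert this test into the scheme of~\cite{YI}. Fix $0\le R<C$, $0<E<\DQ(W)$ and numbers $R/C<a<b<1$. Put $M=\max\{2,\lceil e^{nR}\rceil\}$.

An \emph{attempt} begins with an ordinary block code of length $\lfloor an\rfloor$ and vanishing maximal error probability. The receiver feeds back his tentative decision. The parties then run the test of Lemma~\ref{lem:confirm} with $\ell=\lfloor(b-a)n\rfloor$, the sender using ACK exactly when the tentative decision is correct. If the receiver accepts, he stops with that decision. Otherwise a new attempt starts with fresh registers.

For every message the attempts are independent and identically distributed. Each attempt stops with probability $1-o(1)$, uniformly in the message, and stops with a wrong decision with probability at most $e^{-\ell E}$. For large $n$ and every $j$, we therefore have
\[
\E_j[T]\le\frac{bn}{1-o(1)}\le n\qquad\text{and}\qquad\eps_j\le2e^{-\ell E}.
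\]
Letting $a\to R/C$, $b\to1$ and $E\to\DQ(W)$ proves achievability in Theorem~\ref{thm:main}. For $R=0$ we have $M=2$, so the same bounds prove achievability in Theorem~\ref{thm:binary}.

\subsection{Converses in Theorems~\ref{thm:main} and~\ref{thm:binary}}

Fix $s\in(0,1]$ and a positive channel $V$, and put $G=W^sV^{1-s}$. By H\"older's inequality, each row of $G$ sums to at most one. In particular, $h(G)\ge0$. We prove both converses with $h(G)/s$ in place of $\DQ(W)$. This suffices by Theorem~\ref{thm:dual}, which is proved independently in Section~\ref{sec:dual}.

Consider a code with $\E[T]<\infty$. Let $\rho_t^j$ be the receiver's state after $t$ rounds given $J=j$, regarded as an operator on $B_t\oplus\mathbb C^M$. Its first block is the subnormalized state of $B_t$ on the event $\{T>t\}$. Its second block is diagonal, with entries $\P_j(T\le t,\hat J=i)$.

A \emph{transcript} $\xi$ lists the triples $(x_r,y_r,d_r)$ for $r\le\min\{t,T\}$. Composing the completely positive maps of the two parties along each transcript gives
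\begin{equation}\label{eq:expansion}
\rho_t^j=\sum_\xi\chi_t^j(\xi)\prod_rW(y_r|x_r),
\end{equation}
where the operators $\chi_t^j(\xi)\ge0$ do not depend on the channel. Fix an integer $t_0\ge0$. Let $\tilde\rho_t^j$ be obtained from~\eqref{eq:expansion} by replacing $W$ with $G$ in all rounds $r>t_0$. Then $\Tr\tilde\rho_t^j\le1$, and $\tilde\rho_{t_0}^j=\rho_{t_0}^j$. Put
\[
\sigma_t^j=\sum_{i\ne j}\tilde\rho_t^i .
\]

\begin{lemma}\label{lem:converse}
For all $t\ge t_0$ and all messages $i$ and $j$,
\begin{align}
D(\rho_t^j\|\sigma_t^j)&\le D(\rho_{t_0}^j\|\sigma_{t_0}^j)+h(G)\,\E_j[(T-t_0)_+],\label{eq:growth}\\
\sum_{i'\ne i}\bra{i'}\tilde\rho_t^i\ket{i'}&\le\eps_i^{\,s},\label{eq:holder}
\end{align}
where $\ket{i'}$ denotes the basis vectors of the block $\mathbb C^M$.
\end{lemma}

\begin{proof}
Consider a round $r>t_0$. Steps (a) and (d) apply the same quantum channels to both arguments of the relative entropy, so they do not increase it.

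Steps (b) and (c) affect only the block in which the code is still running. Let $\rho_x$ be the subnormalized state of $B_r'$ on the event $\{T\ge r,X_r=x\}$, given $J=j$. Let $\sigma_z$ be the corresponding operator for $X_r=z$ in the reweighted process, summed over the messages $i\ne j$. The sender's instruments preserve the trace, so $\sum_x\rho_x$ and $\sum_z\sigma_z$ are the two operators on $B_r'$ before step (b). After step (c), the relative entropy between the running blocks is the left-hand side of~\eqref{eq:chain}. Since $\sum_x\Tr\rho_x=\P_j(T\ge r)$, Lemma~\ref{lem:harmonic} gives
\[
D(\rho_r^j\|\sigma_r^j)\le D(\rho_{r-1}^j\|\sigma_{r-1}^j)+h(G)\,\P_j(T\ge r).
\]
Summing over $t_0<r\le t$ proves~\eqref{eq:growth}.

For~\eqref{eq:holder}, let $p(\xi)$ be the probability of the transcript $\xi$ given $J=i$. Let $p'(\xi)$ be its probability when the same code is run over $W$ up to round $t_0$ and over $V$ afterwards. By~\eqref{eq:expansion}, the contribution of $\xi$ to $\tilde\rho_t^i$ has trace $p(\xi)^sp'(\xi)^{1-s}$. Summing over the transcripts that end in a wrong decision by time $t$, and using H\"older's inequality, we get
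\[
\sum_\xi p(\xi)^sp'(\xi)^{1-s}\le\Big(\sum_\xi p(\xi)\Big)^s\Big(\sum_\xi p'(\xi)\Big)^{1-s}\le\eps_i^{\,s}.\qedhere
\]
\end{proof}

We first prove the converse of Theorem~\ref{thm:binary}. Take $M=2$ and $t_0=0$, so that $\rho_0^1=\sigma_0^1$. Measure whether the code has stopped with decision $1$ by time $t$. Under $\rho_t^1$, the probability of this outcome tends to $1-\eps_1$ as $t\to\infty$. Under $\sigma_t^1$, its weight is at most $\eps_2^{\,s}$ and the other outcome has weight at most $1$. Data processing and~\eqref{eq:growth} give
\[
(1-\eps_1)\,s\log\frac1{\eps_2}\le h(G)\,\E_1[T]+\log2 .
\]
The same holds with the messages exchanged. Hence every pair in $\mathcal A(W)$ has $R_1,R_2\le h(G)/s$.

We turn to Theorem~\ref{thm:main}. Put $\Phi_t=\frac1M\sum_jD(\rho_t^j\|\sigma_t^j)$. In the $j$-th term, measure whether the code has stopped with decision $j$. Averaged over $j$, this outcome has probability $p_t=\P(T\le t,\hat J=J)$ under $\rho_t^j$. By~\eqref{eq:holder}, its average weight under $\sigma_t^j$ is at most $\frac1M\sum_i\eps_i^{\,s}\le\eps^s$. The other outcome has weight at most $M$. Data processing and the log-sum inequality give
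\[
\Phi_t\ge p_t\,s\log\frac1\eps-(1-p_t)\log M-\log2 .
\]
Using~\eqref{eq:growth} and letting $t\to\infty$, we obtain
\begin{equation}\label{eq:master}
(1-\eps)\,s\log\frac1\eps\le\Phi_{t_0}+h(G)\,\E[(T-t_0)_+]+\eps\log M+\log2 .
\end{equation}

It remains to control the first $t_0$ rounds. Let $w=\min_{x,y}W(y|x)>0$, and let $Q$ be the capacity-achieving output distribution. Then $D(W_x\|Q)\le C$ and $w\le W(y|x)/Q(y)\le1/w$ for all $x$ and $y$. Let $\tau_t$ be the state obtained from~\eqref{eq:expansion} by replacing every $W(y|x)$ with $Q(y)$. It does not depend on $j$, because nothing then passes from the sender to the receiver. Termwise comparison gives
\begin{equation}\label{eq:sandwich}
w^t\tau_t\le\rho_t^j\le w^{-t}\tau_t .
\end{equation}

Let $\gamma_t$ be the largest probability of guessing $J$ from the receiver's state at time $t$, and put
\[
S_t=\sum_{r\le\min\{t,T\}}\log\frac{W(Y_r|X_r)}{Q(Y_r)}.
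\]
The increments of $S_t$ are bounded by $|\log w|$ in absolute value, and their conditional means given the past transcript are at most $C$. For $\delta>0$ and $t\ge1$, Chebyshev's inequality for the martingale part gives $\P_j(S_t>t(C+\delta))\le(\log w)^2/(t\delta^2)$. The remaining transcripts contribute to~\eqref{eq:expansion} an operator that is at most $e^{t(C+\delta)}\tau_t$. Therefore
\begin{equation}\label{eq:strong}
\gamma_t\le\frac{(\log w)^2}{t\delta^2}+\frac{e^{t(C+\delta)}}M .
\end{equation}

Now take a sequence of codes that achieves an exponent $E>0$ at rate $R$, and suppress the index $n$. Then $\eps\to0$. By Markov's inequality and~\eqref{eq:sandwich},
\[
\tfrac12-\eps\le\gamma_{2n}\le w^{-2n}/M .
\]
Thus $\log M=O(n)$, and $\eps\log M=o(n)$.

If $R=0$, take $t_0=0$. Then $\Phi_0=-\log(M-1)\le0$, and~\eqref{eq:master} gives $E\le h(G)/s$.

If $R>0$, take $t_0=\lfloor nR/(C+2\delta)\rfloor$. Then $\gamma_{t_0}\to0$ by~\eqref{eq:strong}. By~\eqref{eq:sandwich}, Lemma~\ref{lem:guess} applies with $\Lambda=w^{-2t_0}$, and it gives
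\[
\Phi_{t_0}\le1+4\gamma_{t_0}t_0\log\frac1w=o(n).
\]
Moreover, $\P(T\le t_0)\le\gamma_{t_0}+\eps=o(1)$, so
\[
\E[(T-t_0)_+]=\E[T]-\E[\min\{T,t_0\}]\le n-t_0+o(n).
\]
Substitution in~\eqref{eq:master} yields
\[
E\le\frac{h(G)}s\Big(1-\frac R{C+2\delta}\Big).
\]
Letting $\delta\to0$ completes the converse.

\subsection{Proof of Theorem~\ref{thm:dual}}\label{sec:dual}

For a positive matrix $G$ and $P\in\cP$, define
\[
f_G(P)=\E\log\frac{W(Y|X)}{G(Y|Z)}-I(Z;Y|X)=\E[-\log G(Y|Z)]+H(Y|XZ)-2H(Y|X).
\]
We claim that
\begin{equation}\label{eq:gibbs}
\max_{P\in\cP}f_G(P)=h(G).
\end{equation}
Indeed, $f_G$ is an average over $x$ of terms that depend only on the conditional laws $P(\cdot|x,y)$ of $Z$, so we may take $X=x$ constant. We have $I(Z;Y|X=x)=\min_p\sum_yW(y|x)D(P(\cdot|x,y)\|p)$. For fixed $p$ and $y$, the Gibbs variational principle gives
\[
\max_{P(\cdot|x,y)}\Big\{\sum_zP(z|x,y)\log\frac{W(y|x)}{G(y|z)}-D(P(\cdot|x,y)\|p)\Big\}=\log\sum_zp(z)\frac{W(y|x)}{G(y|z)} .
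\]
Averaging over $y$ and maximizing over $p$ and $x$ proves~\eqref{eq:gibbs}.

Next, $H(Y|Z)=\inf_V\E[-\log V(Y|Z)]$. Equations~\eqref{eq:f} and~\eqref{eq:g} therefore give
\[
sf(P)+(1-s)g(P)=\inf_Vf_{W^sV^{1-s}}(P).
\]
The function under the infimum is continuous, concave in $P$ and convex in $V$. Both domains are convex and $\cP$ is compact. By Sion's minimax theorem~\cite{Sion} and~\eqref{eq:gibbs},
\begin{equation}\label{eq:lagrange}
\max_{P\in\cP}\Big\{f(P)+\frac{1-s}s\,g(P)\Big\}=\inf_V\frac1s\,h\big(W^sV^{1-s}\big).
\end{equation}
As $s$ ranges over $(0,1]$, the multiplier $(1-s)/s$ ranges over $[0,\infty)$. By Lagrange duality under the Slater condition~\eqref{eq:slater}, the minimum of the left-hand side of~\eqref{eq:lagrange} over $s$ is attained and equals $\DQ(W)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:examples} and~\ref{cor:pauli}}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
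(i) In both cases all rows lie on the segment between two of them, say $W_0$ and $W_1$. By convexity of $t\mapsto1/t$, the distribution $p$ in the definition of $h(W)$ may be supported on these two inputs. For fixed $p$, the expression in~\eqref{eq:h} is convex in the row $W_x$, so $x$ may also be one of them, say $x=0$. The expression then equals
\[
D(W_0\|W_1)+\sum_yW_0(y)\log\Big(p(0)\frac{W_1(y)}{W_0(y)}+p(1)\Big),
\]
and the sum is nonpositive by Jensen's inequality. Hence $C_1(W)\le\DQ(W)\le h(W)\le C_1(W)$.

(ii) Put $\zeta(y)=\log[W(y|z_2)/W(y|z_1)]$, which is not identically zero. For small $t>0$, let $P_t$ have $X=x$, $P_t(z_1|x,y)=(1+t\zeta(y))/2$ and $P_t(z_2|x,y)=(1-t\zeta(y))/2$. Then $I(Z;Y|X)=O(t^2)$, so
\[
f(P_t)=C_1(W)+\frac t2\sum_yW(y|x)\zeta(y)^2-O(t^2),\qquad g(P_t)=-O(t^2).
\]
By concavity and~\eqref{eq:slater}, mixing in $P^\circ$ with a suitable weight $O(t^2)$ makes $g$ nonnegative and lowers $f$ by at most $O(t^2)$. For small $t$ the resulting value exceeds $C_1(W)$.

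(iii) Let $p_x$ be uniform on $\cX\setminus\{x\}$, and put $\Lambda_x(y)=\big(\sum_zp_x(z)/W(y|z)\big)^{-1}$. Direct evaluation shows that $D(W_x\|\Lambda_x)$ is the right-hand side of~\eqref{eq:closed}. Consider
\[
\beta_x(z)=\sum_y\frac{W(y|x)\Lambda_x(y)}{W(y|z)} .
\]
By symmetry this is constant over $z\ne x$, and its $p_x$-average is $1$. So $\beta_x(z)=1$ for $z\ne x$. Also $\beta_x(x)=\sum_y\Lambda_x(y)\le1$, since a harmonic mean is at most the corresponding arithmetic mean. For every $p$, Jensen's inequality now gives
\[
\sum_yW(y|x)\log\sum_zp(z)\frac{W(y|x)}{W(y|z)}\le D(W_x\|\Lambda_x)+\log\sum_zp(z)\beta_x(z)\le D(W_x\|\Lambda_x).
\]
Thus $\DQ(W)\le h(W)=D(W_x\|\Lambda_x)$.

For the reverse inequality, take $X$ uniform and $P(z|x,y)=p_x(z)\Lambda_x(y)/W(y|z)$. Then $P(z|x)=p_x(z)\beta_x(z)=p_x(z)$. Hence $I(Z;Y|X)=\E\log[\Lambda_X(Y)/W(Y|Z)]$ and $f(P)=D(W_x\|\Lambda_x)$. The ratio $\Lambda_X(Y)/W(Y|Z)$ equals $1$ if $Y=X$, and otherwise it is at most $(q-1)/(q-2)\le2$. Therefore
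\[
2I(Z;Y|X)\le2\eta\log2<0.232 .
\]
Given $Z$, the input $X$ is uniform on $q-1$ letters, and $\P(Y\ne X)=\eta$. With $H_2$ denoting the binary entropy, Fano's inequality gives
\[
I(X;Y|Z)\ge\log(q-1)-\eta\log(q-2)-H_2(\eta)\ge\log2-H_2(1/6)>0.242 .
\]
So $P$ is feasible, which proves~\eqref{eq:closed}.

(iv) Fix $q\ge3$ and a positive channel $W'$ of capacity at least $2\log q$. Let $W''$ be the $q$-ary symmetric channel with diagonal entries $t$, and let $W=W'\otimes W''$. As $t\to0$,
\[
C_1(W)=C_1(W')+C_1(W'')=\frac1{q-1}\log\frac1t+O(1).
\]
Take $X=(X',x'')$ with $X'$ capacity-achieving for $W'$ and $x''$ constant. Write $Y=(Y',Y'')$ and take $Z=(z',Y'')$ with $z'$ constant. Then $I(Z;Y|X)\le\log q$ and $I(X;Y|Z)=I(X';Y')\ge2\log q$, so this law is feasible. Its value is at least $\log(1/t)-2\log q$. Hence $\liminf_{t\to0}\DQ(W)/C_1(W)\ge q-1$, and $q$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
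We use the equivalence from~\cite{BSST99}. Dense coding through one use of the Pauli channel implements one use of $W_p$. Conversely, teleport a qudit and send the Bell outcome through $W_p$. Label the outcomes so that $x$ calls for the correction $U_x$. The receiver applies $U_y$ instead, so the qudit undergoes $U_yU_x^\dagger$, which equals $U_{y-x}$ up to a phase. This implements one use of the Pauli channel.

Each simulation is exact and needs one maximally entangled pair, which the receiver can supply in step (a). The two channels therefore have the same reliability function. The capacity of $W_p$ is $2\log d-H(p)>0$, so Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
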